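# Two Factions Determine Global Convergence in Non-Concave Prospect Theoretic Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prospect theoretic agents can learn a potential maximizing equilibrium by minorization-maximization (MM), provided the potential obeys a proximal Polyak–Łojasiewicz (PŁ) inequality. This hypothesis concerns all the agents jointly, and is hard to verify. We ask which preferences make it hold for every population size and every network, when agents are penalized quadratically for differing from their neighbours. We prove that the worst PŁ constant over all such games is exactly the worst constant over games with only two variables. For finitely many smooth types with interior ideal points, this constant is positive if and only if an explicit inequality holds between pairs of Arrow–Pratt coefficients. Equivalently, one change of scale makes all the potentials strongly concave between the ideal points. When the inequality holds, MM converges at a linear rate independent of the network. When it is strictly violated, MM can be trapped on the complete graph.

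## 1 Introduction

Risk seeking in losses makes prospect theoretic (PT) utilities non-concave. Ashok Krishnan, Malfoy, Le Cadre and Bušić [1] showed that global learning is still possible: if the potential of the game satisfies a proximal PŁ inequality, MM converges linearly to a potential maximizing Nash equilibrium. They illustrate this with three agents, coupled through the Laplacian of a complete graph, and estimate the PŁ constant numerically.

A coordinator would like to know more. Agents join and leave, the network changes, and preferences are private. Since the PŁ inequality is not preserved under sums, checking it for one game says little about the next. We therefore ask: *for which sets of preferences does the inequality hold on every network, and with what constant?*

The answer is that it suffices to examine populations split into two internally unanimous factions. No number of additional types, and no choice of network, produces a worse constant.

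### 1.1 Literature Review

The proximal PŁ inequality is due to Karimi, Nutini and Schmidt [2], whose retrospective [3] lists the difficulty of verifying it among its main drawbacks. Quadratically coupled scalar functions are not an easy special case. The hard instance of [4] is such a chain, and its PŁ constant deteriorates as the chain grows.

For weighted sums of functions of a *common* variable, Quah and Strulovici [5] showed that single crossing is preserved exactly under a pairwise condition, signed-ratio monotonicity. In our setting this corresponds to infinitely strong coupling, and we show that it does not suffice on networks. Martínez-Legaz [6] showed that all nonnegative combinations of finitely many functions are invex exactly when the functions share an invexity kernel. Our use of duality is of the same kind. We combine it with McShane's extension formula [7] to pass from pairs to networks.

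For elliptic equations, the Brezis–Oswald theorem [8] gives uniqueness of the positive solution when the nonlinearity divided by the unknown is decreasing. Brown and Hess [9] treat a concave nonlinearity multiplied by a sign-changing weight. Changes of variable that keep the Dirichlet energy convex are studied in [10, Lemma 3.5]. The sufficiency of our change of scale is a discrete, quantitative form of these ideas; the new point is its necessity.

That hidden convexity yields global convergence is known [11]. Conversely, a smooth PŁ function on $\mathbb R^N$ with a unique minimizer is quadratic in suitable coordinates [12], which depend on the whole function. Here a single scalar map serves every agent in every game.

This paper makes three contributions.

1. We show that a proximal PŁ inequality holds on all networks if and only if it holds, with the same constants, in all two-faction games (Theorem 2). In particular, for identical agents with a unique ideal point, the network has no effect on the constant (Corollary 3).
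2. We characterize the populations that have a positive uniform constant, by a two-point inequality and by hidden concavity (Theorem 4). Apart from its equality case, the same inequality decides whether MM is globally convergent on all networks (Theorem 6).
3. For the model of [1], we obtain a sharp threshold on the reference levels (Corollary 7).

## 2 Overview of Prospect Theory

Let $\xi$ take the values $0<\xi_1<\dots<\xi_M$. A PT agent [13] replaces their probabilities by decision weights $\sigma_l\ge0$, which sum to one. It evaluates rewards through an increasing value function $V$, typically convex on losses and concave on gains. If strategy $x$ yields the reward $\mathcal R(x,\xi)$, the perceived value is
$$\mathbb E_\sigma[V\circ\mathcal R(x,\xi)]=\sum_{l=1}^M\sigma_lV(\mathcal R(x,\xi_l)).$$
We use this particular form only in Section 7.

## 3 Game Model

As in [1], agent $i\in\{1,\dots,N\}$ chooses $x_i$ from a compact interval and receives $a_i\mathcal J(\mathbf x)+\mathbb E_\sigma[V_i\circ\mathcal R_i(x_i,\xi)]$, where $a_i>0$. The collective benefit is
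$$\mathcal J(\mathbf x)=-\frac\kappa2\sum_i(x_i-d)^2-\frac12\sum_{i<j}w_{ij}(x_i-x_j)^2,$$
with $\kappa>0$, $d\ge0$ and $w_{ij}\ge0$. The example of [1] is the *complete-graph game*, in which every $w_{ij}$ equals some $\gamma\ge 0$.

### Potential Structure

Put $f_i\triangleq a_i^{-1}\mathbb E_\sigma[V_i\circ\mathcal R_i(\cdot,\xi)]$. A *type* $\tau$ consists of a strategy interval $X_\tau$ and a stand-alone utility
$$u_\tau(x)\triangleq f_\tau(x)-\tfrac\kappa2(x-d)^2,$$
which is assumed to be $C^1$. Let $\mathcal T$ be any set of types.

**Definition 1.** A *network game* over $\mathcal T$ consists of $N\ge1$ agents of types $\tau_i\in\mathcal T$, with repetitions allowed, and weights $w_{ij}\ge0$. Its potential, on $\mathcal X=\prod_iX_{\tau_i}$, is
$$\Phi(\mathbf x)=\sum_im_iu_{\tau_i}(x_i)-\frac12\sum_{i<j}w_{ij}(x_i-x_j)^2,\tag{1}$$
with all masses $m_i=1$. A *two-faction game* has $N=2$ and masses $(m,1-m)$, where $0<m<1$. Its potential is
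$$\Phi_{m,w}(s,t)=m\,u_\tau(s)+(1-m)\,u_{\tau'}(t)-\tfrac w2(s-t)^2.$$

Gradients, Hessians and norms always refer to the inner product $\sum_im_ix_iy_i$. Write $g(\mathbf x)\triangleq\max_{\mathcal X}\Phi-\Phi(\mathbf x)$.

**Definition 2.** For $\mu,L>0$, a game satisfies $\mathrm{PL}(\mu,L)$ if $\frac12\mathcal D_L(\mathbf x)\ge\mu g(\mathbf x)$ on $\mathcal X$, where
$$\mathcal D_L(\mathbf x)\triangleq2L\max_{\mathbf z\in\mathcal X}\Big(\langle\nabla\Phi(\mathbf x),\mathbf z-\mathbf x\rangle-\tfrac L2\|\mathbf z-\mathbf x\|^2\Big).$$

This is Assumption 1 of [1]. Note that $\mathcal D_L\le\|\nabla\Phi\|^2$. To split the inequality into agent terms and edge terms, define
$$K_\tau(x)\triangleq\tfrac L\mu(X_\tau-x),\qquad S_\tau(x,y;\eta)\triangleq u_\tau'(x)\eta-\tfrac\mu2\eta^2-u_\tau(y)+u_\tau(x),$$
$$E(h,v;e)\triangleq\tfrac12(v^2-h^2)-he.$$

**Lemma 1.** *A game satisfies $\mathrm{PL}(\mu,L)$ if and only if, for all $\mathbf x,\mathbf y\in\mathcal X$,*
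$$\max_{\eta_i\in K_{\tau_i}(x_i)}\Big[\sum_im_iS_{\tau_i}(x_i,y_i;\eta_i)+\sum_{i<j}w_{ij}E(x_i-x_j,y_i-y_j;\eta_i-\eta_j)\Big]\ge0.\tag{2}$$
*It suffices to check (2) with $\mathbf y$ equal to one maximizer of $\Phi$.*

*Proof.* The substitution $\mathbf z=\mathbf x+\frac\mu L\boldsymbol\eta$ gives
$$\tfrac1{2\mu}\mathcal D_L(\mathbf x)=\max_{\eta_i\in K_{\tau_i}(x_i)}\Big(\langle\nabla\Phi(\mathbf x),\boldsymbol\eta\rangle-\tfrac\mu2\|\boldsymbol\eta\|^2\Big).$$
Subtract $\Phi(\mathbf y)-\Phi(\mathbf x)$ and expand using (1). ∎

## 4 Reduction to Two Factions

For $h>0$, the inequality $E(h,v;e)\ge0$ means
$$e\le c(h,v)\triangleq\frac{v^2}{2h}-\frac h2.$$
By the Cauchy–Schwarz inequality,
$$c(h+h',v+v')\le c(h,v)+c(h',v')\qquad(h,h'>0).\tag{3}$$
The set $I_\tau(x,y)\triangleq\{\eta\in K_\tau(x):S_\tau(x,y;\eta)\ge0\}$ is compact and convex. When it is nonempty, we write it as $[\eta^-_\tau(x,y),\eta^+_\tau(x,y)]$. Its endpoints are found by solving a quadratic equation.

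**Theorem 2.** *For any set of types $\mathcal T$ and any $\mu,L>0$, the following are equivalent.*

- *(i) Every network game over $\mathcal T$ satisfies $\mathrm{PL}(\mu,L)$.*
- *(ii) Every complete-graph game with at most two types from $\mathcal T$ satisfies $\mathrm{PL}(\mu,L)$.*
- *(iii) Every two-faction game over $\mathcal T$ satisfies $\mathrm{PL}(\mu,L)$.*
- *(iv) All the sets $I_\tau(x,y)$ are nonempty, and*
$$\eta^-_\tau(x,y)-\eta^+_{\tau'}(x',y')\le c(x-x',y-y')$$
*for all $\tau,\tau'\in\mathcal T$, $x,y\in X_\tau$ and $x',y'\in X_{\tau'}$ with $x>x'$.*

*Proof.* Clearly (i) implies (ii).

*(ii)⇒(iii).* First let $m=n/N$. Take $n$ agents of type $\tau$, $N-n$ agents of type $\tau'$, and
$$\gamma=\frac{wN}{n(N-n)}.\tag{4}$$
On profiles that are constant on each faction, $\Phi=N\Phi_{m,w}$. Let $\mathbf x,\mathbf y$ be such profiles. The bracket in (2) is concave in $\boldsymbol\eta$ and invariant under permutations within factions, so it has a maximizer that is constant on each faction. Dividing by $N$ gives (2) for the two-faction game. The left side of that inequality is continuous in $m$, so it holds for irrational $m$ too.

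*(iii)⇒(iv).* Fix $\tau,\tau',x,y,x',y'$. Scaling (2), we obtain
$$\max_{\eta\in K_\tau(x),\,\eta'\in K_{\tau'}(x')}\big[\nu_1S_\tau(x,y;\eta)+\nu_2S_{\tau'}(x',y';\eta')+\nu_3E(x-x',y-y';\eta-\eta')\big]\ge0$$
for all positive $\nu_1,\nu_2,\nu_3$. By continuity, it holds on the closed unit simplex. The bracket is linear in $\nu$ and concave in $(\eta,\eta')$, and both domains are compact and convex. By the minimax theorem, a single pair $(\eta,\eta')$ makes all three functions nonnegative. This gives (iv).

*(iv)⇒(i).* Fix a network game and $\mathbf x,\mathbf y\in\mathcal X$. Write $\eta_i^\pm=\eta^\pm_{\tau_i}(x_i,y_i)$, and $c_{ij}=c(x_i-x_j,y_i-y_j)$ when $x_i>x_j$. Following [7], define
$$\eta_i\triangleq\min\Big\{\eta_i^+,\ \min_{l:\,x_l<x_i}(\eta_l^++c_{il})\Big\}.$$
By (iv), $\eta_i\in[\eta_i^-,\eta_i^+]$. Hence $\boldsymbol\eta$ is feasible in (2), and all agent terms are nonnegative.

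If $x_j<x_i$, we claim that $\eta_i\le\eta_j+c_{ij}$. This is immediate when $\eta_j=\eta_j^+$. Otherwise $\eta_j=\eta_l^++c_{jl}$ for some $l$ with $x_l<x_j$, and (3) gives
$$\eta_i\le\eta_l^++c_{il}\le\eta_l^++c_{jl}+c_{ij}=\eta_j+c_{ij}.$$
So the term of edge $ij$ is nonnegative. If $x_i=x_j$, that term is $\frac12w_{ij}(y_i-y_j)^2\ge0$. Thus (2) holds. ∎

For a single type, the constant can be identified on each individual network.

**Corollary 3.** *Let $u$ have a unique maximizer $p$, and let $L\ge\mu$. On any given network of agents who all have this type, $\Phi$ satisfies $\mathrm{PL}(\mu,L)$ if and only if $u$ does.*

*Proof.* For constant profiles $\mathbf x,\mathbf y$, the edge terms in (2) vanish. This proves necessity.

For sufficiency, take the maximizer $\mathbf y=p\mathbf 1$, and put
$$\eta_0(x)=\operatorname{sign}(p-x)\sqrt{2(u(p)-u(x))/\mu}.$$
Since $u'(x)^2\ge2\mu(u(p)-u(x))$, the derivative $u'$ has the sign of $p-x$. The same inequality gives $S(x,p;\eta_0(x))\ge0$, and $\eta_0'(x)\le-1$ for $x\ne p$.

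Let $\eta(x)$ be the projection of $\eta_0(x)$ onto $K(x)$. The interval $\{\eta:S(x,p;\eta)\ge0\}$ contains $\eta_0(x)$ and, by Lemma 1, meets $K(x)$. It therefore contains $\eta(x)$.

Moreover, $\eta(x)$ is the median of $\eta_0(x)$ and the two endpoints of $K(x)$, whose slopes in $x$ are $-L/\mu\le-1$. So $\eta(x)+x$ is nonincreasing. The choice $\eta_i=\eta(x_i)$ then makes every term in (2) nonnegative. ∎

## 5 Populations with a Uniform PŁ Constant

We now determine when some positive $\mu$ works. From here on, we assume the following.

**Assumption 1.** The set $\mathcal T$ is finite, all types share the interval $X=[\underline x,\bar x]$, and each $u_\tau$ is $C^2$ with $u_\tau'(\underline x)>0>u_\tau'(\bar x)$.

Call $\tau$ *single-peaked* if $u_\tau'$ has exactly one zero $p_\tau$, its *ideal point*, and $u_\tau''(p_\tau)<0$. Let $H=[p_-,p_+]$ be the convex hull of the ideal points. Define
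$$\Delta_{\tau\tau'}(s,t)\triangleq u_\tau'(s)u_{\tau'}''(t)-u_\tau''(s)u_{\tau'}'(t)+(t-s)\,u_\tau''(s)u_{\tau'}''(t).$$
Let $A_\tau=-u_\tau''/|u_\tau'|$ be the Arrow–Pratt coefficient of $u_\tau$. For $p_\tau<s\le t<p_{\tau'}$, the condition $\Delta_{\tau\tau'}(s,t)>0$ reads
$$A_\tau(s)+A_{\tau'}(t)+(t-s)A_\tau(s)A_{\tau'}(t)>0.$$
Thus one of two opposed agents may be risk seeking if the other is sufficiently risk averse. The allowance shrinks as their strategies move apart.

**Theorem 4.** *Fix $L>0$. The following are equivalent.*

- *(a) There is $\mu>0$ such that every network game over $\mathcal T$ satisfies $\mathrm{PL}(\mu,L)$.*
- *(b) All types are single-peaked, and $\Delta_{\tau\tau'}(s,t)>0$ whenever $p_\tau<p_{\tau'}$ and $p_\tau\le s\le t\le p_{\tau'}$.*
- *(c) All types are single-peaked, and there is a positive concave $\psi\in C^1(H)$ with $(u_\tau'/\psi)'<0$ on $H$ for every $\tau$.*
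- *(d) All types are single-peaked, and there are $\beta>0$ and $\Psi\in C^1(H)$, with $\Psi'>0$, such that every network potential on $H^N$ is $\beta$-strongly concave in the variables $\Psi(x_i)$.*

If $H$ is a point, (b)–(d) require only single-peakedness, and we take $\psi\equiv1$ below.

*Proof.* We prove (a)⇒(b), (d)⇒(b) and (b)⇒(c), and then that (c) implies both (a) and (d).

**(a)⇒(b).** Take $N=1$. Since $2\mu g\le(u')^2$, every zero of $u'$ is a maximizer. The maximizers therefore form an interval $[p,p']$, which is interior by Assumption 1. To the right of $p'$ we have $(\sqrt g)'\ge\sqrt{\mu/2}$, so $g(x)\ge\frac\mu2(x-p')^2$. Hence $u''(p')\le-\mu$ and $p=p'$. Every type is thus single-peaked.

Now let $p_\tau<s<t<p_{\tau'}$, and set
$$G=u_{\tau'}'(t)-u_\tau'(s),\qquad m=\frac{u_{\tau'}'(t)}G,\qquad w=\frac{m(1-m)G}{t-s}.\tag{5}$$
Then $0<m<1$, and $(s,t)$ is a stationary point of $\Phi_{m,w}$. Minus the Hessian at this point is
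$$\mathsf H=\begin{pmatrix}-u_\tau''(s)&0\\0&-u_{\tau'}''(t)\end{pmatrix}+\frac1{t-s}\begin{pmatrix}-u_\tau'(s)&u_\tau'(s)\\-u_{\tau'}'(t)&u_{\tau'}'(t)\end{pmatrix}.$$
It is self-adjoint for the weighted inner product, and
$$(t-s)\det\mathsf H=\Delta_{\tau\tau'}(s,t).\tag{6}$$
Let $\lambda_1\le\lambda_2$ be its eigenvalues.

By Theorem 2, $\Phi_{m,w}$ satisfies $\mathrm{PL}(\mu,L)$. So $(s,t)$ is a maximizer and $\lambda_1\ge0$. Expanding $\|\nabla\Phi_{m,w}\|^2\ge2\mu g$ along an eigenvector gives $\lambda_1^2\ge\mu\lambda_1$. Hence $\lambda_1\in\{0\}\cup[\mu,\infty)$.

The function $\lambda_1$ is continuous on the connected triangle $p_\tau<s<t<p_{\tau'}$. It is positive near the corner $(p_\tau,p_{\tau'})$, where both second derivatives are negative. Therefore $\lambda_1\ge\mu$ on the whole open triangle. Using (6) and $\lambda_2\ge\max(\mu,\frac12\operatorname{tr}\mathsf H)$, we get
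$$\Delta_{\tau\tau'}(s,t)\ge\max\Big\{\mu^2(t-s),\ \tfrac\mu2\big[G-(t-s)(u_\tau''(s)+u_{\tau'}''(t))\big]\Big\}.\tag{7}$$
By continuity, (7) holds on the closed triangle. The first entry is positive for $s<t$. The second is positive for $s=t$, because $G>0$ there.

**(d)⇒(b).** Restrict the games (4) to profiles that are constant on each faction. By continuity in $m$, every two-faction potential is then $\beta$-strongly concave in $(\Psi(s),\Psi(t))$, in the weighted norm. At the stationary point (5), this gives $\lambda_1\ge\beta\min_H(\Psi')^2$. So (7) holds with this constant in place of $\mu$.

**(b)⇒(c).** Assume $p_-<p_+$. We construct $\ell=\psi'/\psi$ as a lower envelope of solutions of $\ell'=-\ell^2$. Put
$$\omega_\tau=u_\tau''+\epsilon,\qquad T_\tau(s,t)=u_\tau'(s)+(t-s)\omega_\tau(s).$$
By compactness, for small $\epsilon>0$ we have $\omega_\tau(p_\tau)<0$ for all $\tau$, and
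$$T_\tau(s,t)\,\omega_{\tau'}(t)>\omega_\tau(s)\,u_{\tau'}'(t)\tag{8}$$
on all the triangles in (b).

Let $p_\tau<p_+$. Taking $t=p_{\tau'}=p_+$ in (8) gives $T_\tau(s,p_+)<0$. Also, $T_\tau$ is affine in $t$, and $T_\tau(s,s)=u_\tau'(s)$. Hence $T_\tau<0$ on $p_\tau\le s\le t\le p_+$, except at $s=t=p_\tau$. Away from that corner, define
$$\ell_\tau(s,t)\triangleq\frac{\omega_\tau(s)}{T_\tau(s,t)}.$$
This function tends to $+\infty$ at the corner and satisfies $\partial_t\ell_\tau=-\ell_\tau^2$. Dividing (8) by $T_\tau<0$ gives
$$\omega_{\tau'}(t)<\ell_\tau(s,t)\,u_{\tau'}'(t)\qquad\text{when }t<p_{\tau'}.\tag{9}$$

Next, take $s=p_\tau=p_-$ in (8). This gives $(t-p_-)\omega_{\tau'}(t)<u_{\tau'}'(t)$ on $[p_-,p_{\tau'}]$, whenever $p_{\tau'}>p_-$. For small $\epsilon'>0$, the function $\ell_0(t)=1/(t-p_-+\epsilon')$ therefore also satisfies (9), and $\ell_0'=-\ell_0^2$. On $H$, define
$$\ell(t)\triangleq\min\Big(\{\ell_0(t)\}\cup\{\ell_\tau(s,t):p_\tau<t,\ p_\tau\le s\le t\}\Big),\qquad\psi(t)\triangleq\exp\int_{p_-}^t\ell.$$
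Each function $t\mapsto\min_s\ell_\tau(s,t)$ is continuous for $t>p_\tau$, and tends to $+\infty$ as $t\downarrow p_\tau$. So $\ell$ is continuous and $\psi\in C^1(H)$.

A candidate that attains the minimum at $t<p_+$ remains admissible to the right of $t$. The upper right Dini derivative therefore satisfies $D^+\ell\le-\ell^2$, and
$$D^+\psi'=\psi\,(D^+\ell+\ell^2)\le0.$$
Since $\psi'$ is continuous, it is nonincreasing. Thus $\psi$ is concave.

Finally, $\omega_\tau(t)\le\ell(t)u_\tau'(t)$ for every $\tau$ and $t\in H$. For $t<p_\tau$, this is (9). For $t=p_\tau$, it follows from $\omega_\tau(p_\tau)<0$. For $t>p_\tau$, it follows from $\ell(t)\le\ell_\tau(t,t)=\omega_\tau(t)/u_\tau'(t)$ and $u_\tau'(t)<0$. Consequently,
$$(u_\tau'/\psi)'=(u_\tau''-\ell u_\tau')/\psi\le-\epsilon/\psi<0.$$

**(c)⇒(a) and (d).** Extend $\psi$ by its tangent lines to a compact interval $H'$, with $H\subset\operatorname{int}H'$ and $H'\subset\operatorname{int}X$. If $H'$ is small enough, there are constants such that $0<\psi_0\le\psi\le\psi_1$ and $(u_\tau'/\psi)'\le-\epsilon<0$ on $H'$. Let $\hat x$ be the projection of $x$ onto $H'$. For a large constant $C$, define
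$$\eta(x,y)\triangleq\frac1{\psi(\hat x)}\int_{\hat x}^y\psi(z)\,dz-C(x-\hat x),\qquad x\in X,\ y\in H'.$$
We will use $\eta_i=\eta(x_i,y_i)$ in (2).

*Edge terms.* For $x\in\operatorname{int}H'$, concavity of $\psi$ gives
$$2\partial_x\eta+1+(\partial_y\eta)^2=\frac2{\psi(x)^2}\int_x^y\psi(z)\big(\psi'(z)-\psi'(x)\big)\,dz\le0.$$
For $x\notin H'$, the left side is at most $1+(\psi_1/\psi_0)^2-2C$, which is nonpositive for large $C$. Along a segment with increments $(h,v)$, where $h>0$, we thus have
$$h\,\partial_x\eta+v\,\partial_y\eta\le-\tfrac h2-\tfrac h2(\partial_y\eta)^2+v\,\partial_y\eta\le c(h,v),$$
except at two points at most. Since $\eta$ is Lipschitz, integration gives $\eta(x,y)-\eta(x',y')\le c(x-x',y-y')$ for $x>x'$. As in Theorem 2, every edge term is nonnegative.

*Agent terms.* Let $y\in H$, and put $P_\tau(x,y)=u_\tau'(x)\eta(x,y)-u_\tau(y)+u_\tau(x)$. For $x\in H'$,
$$P_\tau(x,y)=\int_x^y\psi(z)\Big[\frac{u_\tau'(x)}{\psi(x)}-\frac{u_\tau'(z)}{\psi(z)}\Big]dz\ge\frac{\epsilon\psi_0}2(y-x)^2\ge\frac{\epsilon\psi_0^3}{2\psi_1^2}\,\eta(x,y)^2.\tag{10}$$
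For $x\notin H'$,
$$P_\tau(x,y)-P_\tau(\hat x,y)=\big[(u_\tau'(x)-u_\tau'(\hat x))\eta(\hat x,y)+u_\tau(x)-u_\tau(\hat x)\big]+C\,|u_\tau'(x)|\,|x-\hat x|.$$
The bracket is $O(|x-\hat x|)$, uniformly in $\tau$, $y$ and $C$, while $|u_\tau'|$ is bounded away from zero outside $H'$. So for large $C$,
$$P_\tau(x,y)\ge P_\tau(\hat x,y)\ge\tfrac{\epsilon\psi_0}2\operatorname{dist}(H,\partial H')^2>0.$$
Fix such a $C$. Since $\eta$ is bounded, $S_\tau=P_\tau-\frac\mu2\eta^2\ge0$ on $X\times H$ for all small $\mu$.

*Feasibility.* The interval $H'$ is interior to $X$, and outside it $\eta$ points towards $H'$. Hence $x+\frac\mu L\eta(x,y)\in X$ for all small $\mu$.

None of these choices depends on the network. Projecting every coordinate onto $H$ cannot decrease $\Phi$, so some maximizer $\mathbf y$ lies in $H^N$. Lemma 1 now gives (a).

For (d), take $\Psi'=\psi$ and $\mathbf x,\mathbf y\in H^N$. Summing (10) and the edge inequalities yields
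$$\Phi(\mathbf y)\le\Phi(\mathbf x)+\sum_i\frac{\partial_i\Phi(\mathbf x)}{\psi(x_i)}\big(\Psi(y_i)-\Psi(x_i)\big)-\frac{\epsilon\psi_0}{2\psi_1^2}\sum_i\big(\Psi(y_i)-\Psi(x_i)\big)^2.$$
This is strong concavity in the variables $\Psi(x_i)$. ∎

Condition (c) suits the private setting of [1]. The coordinator can announce an interval and a positive concave function $\psi$ on it. Each agent then checks that it is single-peaked, that its ideal point lies in the interval, and that $(u'/\psi)'<0$ there. It reports only yes or no. By Theorem 4, such a certificate exists whenever a uniform constant does.

The pairwise form of the coupling is essential. If all concave quadratic disagreement penalties are allowed, no convexity on $H$ can be tolerated.

**Proposition 5.** *Suppose all types are single-peaked, and $u_\tau''(s)>0$ for some $\tau$ and $s\in H$. Then, for some population and some $Q\succeq0$ with $Q\mathbf 1=0$, the potential $\sum_iu_{\tau_i}(x_i)-\frac12\mathbf x^\top Q\mathbf x$ has a stationary point that is not a maximizer.*

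*Proof.* By continuity and reflection, we may assume $p_\tau<s<p_{\tau'}=p_+$. For a large integer $n$, there is $t\in(s,p_+)$ with $nu_{\tau'}'(t)=-2u_\tau'(s)$. Let $\mathbf x$ place two agents of type $\tau$ at $s$, and $n$ agents of type $\tau'$ at $t$.

The vector $\mathbf v=(u_{\tau_i}'(x_i))_i$ satisfies $\langle\mathbf v,\mathbf 1\rangle=0$ and $\langle\mathbf v,\mathbf x\rangle>0$. With $Q=\mathbf v\mathbf v^\top/\langle\mathbf v,\mathbf x\rangle$, the point $\mathbf x$ is stationary. The second derivative along $(1,-1,0,\dots,0)$ is $2u_\tau''(s)>0$. ∎

## 6 Convergence of MM on Networks

Let $\alpha>0$ bound every $|f_\tau''|$. The MM scheme of [1] is $\mathbf x(k+1)=\zeta(\mathbf x(k))$, where $\zeta(\mathbf y)$ is the unique maximizer over $\mathcal X$ of the minorizer
$$\phi(\mathbf x|\mathbf y)=\mathcal J(\mathbf x)+\sum_i\Big[f_i(y_i)+f_i'(y_i)(x_i-y_i)-\tfrac\alpha2(x_i-y_i)^2\Big].$$

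**Theorem 6.** *Suppose all types are single-peaked.*

1. *If $\Delta_{\tau\tau'}>0$ on all the triangles in (b), let $\mu$ be as in (a). Then, on every network and from every initial point,*
$$g(\mathbf x(k))\le\Big(1+\frac\mu{4\alpha}\Big)^{-k}g(\mathbf x(0)).$$
2. *If $\Delta_{\tau\tau'}<0$ at some point of such a triangle, there are $\delta>0$ and complete-graph games with arbitrarily large $N$, using only the types $\tau$ and $\tau'$, in which MM started from one of $\underline x\mathbf 1$ and $\bar x\mathbf 1$ has $g(\mathbf x(k))\ge\delta N$ for all $k$.*

*Proof.* Given Theorem 4, part 1 is a standard sufficient-increase argument. Let $\mathbf x^+=\zeta(\mathbf x)$ and $\mathbf r=\nabla\Phi(\mathbf x^+)-\nabla\phi(\mathbf x^+|\mathbf x)$. The collective term cancels, so $\|\mathbf r\|\le2\alpha\|\mathbf x^+-\mathbf x\|$. First order optimality of $\mathbf x^+$ gives $\mathcal D_L(\mathbf x^+)\le\|\mathbf r\|^2$. Minorization and strong concavity give $g(\mathbf x)-g(\mathbf x^+)\ge\frac\alpha2\|\mathbf x^+-\mathbf x\|^2$. Hence
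$$2\mu g(\mathbf x^+)\le\|\mathbf r\|^2\le8\alpha\big(g(\mathbf x)-g(\mathbf x^+)\big),$$
which proves part 1.

For part 2, continuity lets us take the point in the open triangle. By (5) and (6), it is a nondegenerate saddle of some $\Phi_{m_0,w}$. By the implicit function theorem, $\Phi_{m,w}$ has a saddle $\mathbf z(m)$ that depends continuously on $m$ near $m_0$.

The function $m\mapsto\max\Phi_{m,w}$ is convex, so we can choose $m$ near $m_0$ where it is differentiable. Every maximizer $(s,t)$ supplies the subgradient $u_\tau(s)-u_{\tau'}(t)$, so this quantity is the same for all maximizers. All maximizers lie in $[p_\tau,p_{\tau'}]^2$, where the quantity strictly decreases in each variable. Hence no two distinct maximizers are ordered coordinatewise.

Since $\mathbf z(m)$ is not a maximizer, one of the boxes $\{\mathbf z\le\mathbf z(m)\}$ and $\{\mathbf z\ge\mathbf z(m)\}$ contains no maximizer. By compactness and continuity, there is a nearby rational $m$ for which $g\ge\delta>0$ on the corresponding box. Form the games (4) for this $m$. The saddle lifts to a zero of $\nabla\Phi$, which is a fixed point of $\zeta$.

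The map $\zeta$ is order preserving, by Topkis's argument [14]. Indeed, $\mathcal J$ is supermodular and $y\mapsto f_i'(y)+\alpha y$ is nondecreasing. For $\mathbf y\le\mathbf y'$, $\mathbf x=\zeta(\mathbf y)$ and $\mathbf x'=\zeta(\mathbf y')$, it follows that
$$\phi(\mathbf x\wedge\mathbf x'|\mathbf y)+\phi(\mathbf x\vee\mathbf x'|\mathbf y')\ge\phi(\mathbf x|\mathbf y)+\phi(\mathbf x'|\mathbf y').$$
Uniqueness of the maximizers gives $\mathbf x\le\mathbf x'$.

By symmetry, $\zeta$ also preserves profiles that are constant on each faction. The iterates started from the appropriate extreme profile therefore remain in the lifted box, where the gap is at least $\delta N$. ∎

## 7 Examples

In the example of [1], $X=[0,\bar x]$ and $\mathcal R(x,\xi)=\xi x-b$, where $b$ is a reference level. A type is then a triple $(a,b,V)$. We assume that $V\in C^2$, that $V'>0$, and that $V''\le0$ on $[0,\infty)$. We take $\bar x$ large enough that $u_\tau'(\bar x)<0$ for all types. Define the *critical shortfall*
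$$\chi(V)\triangleq\inf\Big\{\frac{V'(r)}{V''(r)}-r\ :\ V''(r)>0\Big\}.$$

**Corollary 7.**

1. *If each of finitely many types satisfies $b-\xi_1d<\chi(V)$, then (a) holds, for any $\kappa$, $\sigma$ and weights $a$.*
2. *If $b-\xi_1d>\chi(V)$ and $\sigma_1$ is close enough to $1$, there are $a_1>a_2>0$ and $\bar x$ such that the types $(a_1,b,V)$ and $(a_2,b,V)$ each satisfy (a) alone, while their mixture traps MM as in Theorem 6.*

*Proof.* For part 1, note that $u'>0$ on $[0,d]$. Let $x>d$ and $r=\xi_lx-b$. If $V''(r)>0$, then
$$\xi_l(x-d)\le r+b-\xi_1d<V'(r)/V''(r).$$
So $\xi_l(x-d)V''(r)<V'(r)$, and this is also true when $V''(r)\le0$. Multiplying by $\sigma_l\xi_l/a$ and summing gives $(x-d)f''(x)<f'(x)$. Hence $u'(x)/(x-d)$ has negative derivative for $x>d$. Every type is therefore single-peaked with $p_\tau>d$, and (c) holds with $\psi(x)=x-d$.

For part 2, choose $r$ with $V''(r)>0$ and $r+b-\xi_1d>V'(r)/V''(r)$. Put $x_0=(r+b)/\xi_1>d$, and
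$$\rho(x)=\frac1{x-d}\sum_l\sigma_l\xi_lV'(\xi_lx-b),\qquad x>d.$$
Then $\rho'(x_0)>0$ when $\sigma_1$ is close to $1$, and $u_j'=(x-d)(\rho/a_j-\kappa)$.

The positive function $\rho$ tends to $\infty$ at $d$ and to $0$ at $\infty$, and it has negative derivative near both ends. It thus attains every sufficiently large or sufficiently small level exactly once, with negative derivative. For $a_1$ large, $a_2$ small and $\bar x$ large, both types are single-peaked and $p_1<x_0<p_2$. By Theorem 4, each satisfies (a) alone. However,
$$\Delta_{12}(x_0,x_0)=\kappa(x_0-d)^2\rho'(x_0)\Big(\frac1{a_1}-\frac1{a_2}\Big)<0.\qquad∎$$

**The value functions of [1].** On losses, $V(r)=\theta^-\tanh(r/\theta^-)$, so
$$\chi(V)=\theta^-\min_{z>0}\Big(z+\tfrac12\coth z\Big)=\frac{\sqrt3+\ln(2+\sqrt3)}2\,\theta^-\approx1.5245\,\theta^-.$$
In [1], the PŁ inequality is stated for a three-agent game under the condition $b_i\le\xi_1d=2.5$. With the other parameters unchanged, $f_i'\le2.4<\kappa(\bar x-d)$, so Assumption 1 holds. Corollary 7 allows the three reference levels to rise to $4.78$, $5.54$ and $4.32$. It also gives one constant for any number of such agents on any network.

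**Finite coupling is more demanding than aggregation.** On $[-1,2]$, let $u_1'=-xe^{5x}$ and $u_2'=(1-x)e^{5x}$. Every weighted average of $u_1$ and $u_2$ is single-peaked, so the condition of [5] holds for $-u_1'$ and $-u_2'$. Yet $\Delta_{12}(0,\frac12)=-\frac14e^{5/2}<0$, and MM can be trapped.

**Affine $\psi$ does not suffice.** On $[-\frac14,\frac54]$, let $u_1'=-x(\frac32-x)$ and $u_2'=(1-x)(x+\frac12)$. Both utilities are non-concave on $H=[0,1]$, and (c) holds with $\psi=(x+\frac12)(\frac32-x)$. Since $u_2''(0)=u_1''(1)=\frac12$, any admissible $\psi$ has $\psi'(0)>0>\psi'(1)$. This population is therefore not covered by the Brezis–Oswald condition, which corresponds to affine $\psi$.

## 8 Conclusion

For scalar strategies with Laplacian coupling, the worst proximal PŁ constant over all networks is determined exactly by two-faction games. Under Assumption 1, it is positive precisely when the types are single-peaked and satisfy a two-point inequality. In that case a common change of scale removes the non-concavity between the ideal points, and MM converges at a rate independent of the size and structure of the network.

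Two cases are left open. If $\Delta\ge0$ with equality somewhere, there is no uniform constant, but we have not determined whether MM can be trapped. The reduction also uses the order of the real line, and we make no claim for vector strategies.
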